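\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\f}{\mathbf{f}}

\begin{document}

\title{The Effective Number of Users in Routing Games with Partial Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many users split their demands between a common source and a common destination, over links with convex delays. Each user minimizes a weighted sum of the costs of all users, with positive weight on its own. We ask how many selfish users such a population is worth, as measured by its price of anarchy. Suppose that no user weighs another's cost above its own. We show that on parallel links the worst ratio of equilibrium cost to optimal cost, over all demands and delays, is then exactly the maximum diversity $D$ of the cooperation matrix, a quantity that ecologists use as an effective number of species. For a friendship graph, $D$ is the independence number. The same number gives the exact worst case for affine and for M/M/1 delays. We then find the acyclic networks with at least two routes on which the value is $D$ for all such matrices: they are exactly the series compositions of extension-parallel networks. On series-parallel networks with $h$ nested levels of parallel composition, the bound for symmetric matrices becomes $D^h$, and no smaller function of $D$ and $h$ is valid. This produces a paradox in cooperation: when two coalitions begin to cooperate with each other, the price of anarchy can rise from $2$ to nearly $2^h$. For users who may put others above themselves we obtain bounds, and the exact value on parallel links when each user treats all the others alike.
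\end{abstract}

\section{Introduction}

In the routing game of Orda, Rom and Shimkin \cite{ORS}, each of $I$ users splits a fixed demand over a network so as to minimize its own delay. When the users share their source and destination, the loss due to competition depends on how many they are. The ratio of equilibrium cost to optimal cost is at most $I$ on parallel links \cite{Harks} and on series-parallel networks \cite{BFH}. It is at most $4I^2/((I+1)(3I-1))$ for identical users and affine delays \cite{CCS}. For parallel M/M/1 queues its worst value lies between $I/(2\sqrt I-1)$ and $\sqrt I$ \cite{ABP}. With distinct sources it is unbounded even for two users \cite{AM}.

Azad, Altman and El-Azouzi \cite{AAE} let user $i$ minimize a combination $\sum_k\alpha^i_kJ^k$ of the costs of all users. They exhibited multiple equilibria, a Braess like paradox and a paradox in cooperation, but did not bound the loss of efficiency. The bounds that we know of for altruistic users concern other models. Chen and Kempe \cite{CK} treat infinitesimal users who care about the total cost. The papers \cite{ABKS,Bilo,RS} allow a matrix of weights, and bound the worst case over whole classes of matrices for unsplittable demands and affine delays.

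In this work we fix the matrix and ask how many selfish users the population is worth. A partition into $q$ coalitions is clearly worth $q$. When cooperation is partial, overlapping or one-sided, there is no obvious count. With $Z_{ik}=\alpha^i_k/\alpha^i_i$, the relevant number turns out to be
\begin{equation}\label{eq:D}
D(Z)=\max_{p}\ \min_{i:\,p_i>0}\ \frac1{(Zp)_i},
\end{equation}
where $p$ ranges over the probability vectors on the users. This is the maximum of the diversity of order $\infty$ of Leinster and Cobbold \cite{LC}, with cooperation in place of similarity between species. Leinster and Meckes \cite{LM} studied this maximum for symmetric matrices. To our knowledge it has not been connected with routing. The nearest result we know is \cite{FGKS}, where an independence number controls the inefficiency of unsplittable games in which a graph records who observes whom.

Firstly, we consider parallel links. If all $Z_{ik}\le1$, the price of anarchy is exactly $D$, and the exact worst cases for affine and M/M/1 delays are
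\[
\frac{4D^2}{(D+1)(3D-1)}\quad\text{and}\quad\frac{D}{2\sqrt D-1}.
\]
Neither symmetry of $Z$ nor uniqueness of the equilibrium is needed. For selfish users, the second value is the lower end of the interval in \cite{ABP}. If the largest entry $b$ of $Z$ exceeds $1$, the price of anarchy lies between $\max(b,D)$ and $bD$. It equals $\max(b,D)$ when each user treats all the others alike, which covers every two-user game with positive self-weights.

Secondly, we determine how far the formula extends. An acyclic network with at least two routes has price of anarchy $D(Z)$ for all matrices with entries at most $1$ if and only if it is a series composition of extension-parallel networks. This class was introduced by Acemoglu et al.\ \cite{AMMO} for a different problem, the informational Braess paradox. On series-parallel networks of depth $h$, the best bound for symmetric matrices in terms of $b$, $D$ and $h$ is $(bD)^h$. Overlapping cooperation can therefore be far worse there than disjoint coalitions.

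Section \ref{sec:model} gives the model. Section \ref{sec:ex} computes $D$ in several cases and presents the basic examples. Section \ref{sec:par} treats parallel links and Section \ref{sec:gen} other topologies. Section \ref{sec:end} concludes.

\section{System model}\label{sec:model}

A \emph{network} $G$ is a finite acyclic directed multigraph with a source $s$ and a destination $d$. A \emph{route} is a path from $s$ to $d$, and every link is assumed to lie on a route. User $i\in\{1,\dots,I\}$ ships a demand $r^i\ge0$ from $s$ to $d$, and the total demand is positive. Let $f^i_l\ge0$ be its flow on link $l$. Put $\f_l=(f^i_l)_i$ and $f_l=\sum_if^i_l$. The cost of user $i$ and the total cost are
\[
J^i(\f)=\sum_lf^i_lT_l(f_l),\qquad J(\f)=\sum_lf_lT_l(f_l).
\]
Let $J^*$ be the minimum of $J$. Since the terminals are common, any flow of the right total value can be shared among the users in proportion to their demands. As in \cite{ORS,AAE}, the delays are of \emph{type B}.

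\begin{assumption}
Each $T_l:[0,\infty)\to(0,\infty]$ is continuous and convex, with $T_l(0)<\infty$. Where it is finite, it is strictly increasing and continuously differentiable.
\end{assumption}

In particular $T_l'(x)>0$ whenever $x>0$ and $T_l(x)<\infty$.

\subsection{Nash equilibrium}

\begin{definition}[\cite{AAE}]
The degree of cooperation of user $i$ is a probability vector $(\alpha^i_k)_k$, and its operating cost is $\hat J^i=\sum_k\alpha^i_kJ^k$. A profile of finite total cost is a \emph{Nash equilibrium} if no user can lower its operating cost by changing its own flow.
\end{definition}

Thus a selfish user has $\alpha^i_i=1$. We assume $\alpha^i_i>0$ throughout. Otherwise user $i$, when alone in the network, is indifferent among all routes, and no bound is possible. The \emph{cooperation matrix} $Z_{ik}=\alpha^i_k/\alpha^i_i$ is then an arbitrary nonnegative matrix with unit diagonal. We put $b=\max_{i,k}Z_{ik}$. The case $b=1$ is the one in which no user weighs another above itself.

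\begin{definition}
The \emph{price of anarchy} $\PoA(G,Z)$ is the supremum of $J(\f)/J^*$ over all demands, all type-B delays and all Nash equilibria $\f$.
\end{definition}

The function $\hat J^i/\alpha^i_i=\sum_l(Z\f_l)_iT_l(f_l)$ is convex in the flow of user $i$. Its partial derivatives, and those of $J$, are
\begin{align*}
K^i_l&=T_l(f_l)+(Z\f_l)_i\,T_l'(f_l),\\
M_l&=T_l(f_l)+f_l\,T_l'(f_l).
\end{align*}
Hence $\f$ is an equilibrium if and only if each user $i$ uses only routes that are shortest for the lengths $K^i_l$. For lengths $A_l$ and a path $P$ we write $A(P)=\sum_{l\in P}A_l$. A link or path is \emph{loaded} if $f_l>0$ on each of its links.

\subsection{Effective number of users}

\begin{definition}
The \emph{effective number of users} is the number $D=D(Z)$ of \eqref{eq:D}.
\end{definition}

The maximum in \eqref{eq:D} is attained, because $p\mapsto\max_{i:p_i>0}(Zp)_i$ is lower semicontinuous. Clearly $1\le D\le I$, and $D$ is nonincreasing in each entry of $Z$. By definition, every nonzero vector $x\ge0$ has a \emph{witness}, that is, a user $i$ with
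\[
x_i>0\quad\text{and}\quad (Zx)_i\ge\frac1D\sum_kx_k .
\]
Put $L_l=T_l(f_l)+f_lT_l'(f_l)/D$. Then
\begin{align}
M_l/D\le L_l&\le K^i_l&&\text{if $i$ is a witness of $\f_l$},\label{eq:low}\\
K^i_l&\le bM_l&&\text{for all $i$ and $l$}.\label{eq:up}
\end{align}

\subsection{Series-parallel networks}

A network is \emph{series-parallel} if it is built from single links by series and parallel compositions. We fix one such construction, allow any number of parts in a composition, and call the networks that occur in it \emph{components}. A route of a component is a path between its two terminals.

Given an equilibrium and a component $H$, let $r^i(H)$ be the flow of user $i$ through $H$, and let $\lambda^i(H)$ be the least $K^i$-length of a route of $H$. User $i$ uses only routes of $H$ of this length. So if $F$ is a part of a parallel component $H$,
\begin{equation}\label{eq:par}
r^i(F)>0\ \Longrightarrow\ \lambda^i(F)=\lambda^i(H).
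\end{equation}

A \emph{signed flow} is a real vector on the links that is conserved at all nodes other than the terminals. We use a standard fact (cf.\ \cite{Mil}).

\begin{lemma}\label{lem:sign}
In a series-parallel network, a signed flow of positive value is positive on all links of some route.
\end{lemma}

\begin{proof}
In a series composition every part has positive value, and in a parallel composition some part does. The claim follows by induction.
\end{proof}

\section{Examples of the role of cooperation}\label{sec:ex}

\subsection{Patterns of cooperation}

Let $1/\bar D$ be the minimum of $p^\top Zp$ over probability vectors. The statements below on symmetric matrices are known \cite{LM}.

\begin{proposition}\label{prop:D}
\begin{enumerate}
\item $D\le\bar D\le2D$. If $Z$ is symmetric, then $\bar D=D$.
\item Let the users be the vertices of an undirected graph. For $k\ne i$, let $Z_{ik}=1$ if $i$ and $k$ are adjacent and $Z_{ik}=0$ otherwise. Then $D$ is the independence number of the graph.
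\item Let $b=1$. Then $D=1$ if and only if the users can be numbered so that $Z_{ik}=1$ whenever $i<k$.
\item (Equal cooperation.) Let $Z_{ik}=\beta_i$ for all $k\ne i$. Then $D$ is the largest of $1$ and the numbers
\[
D_S=\frac{\sum_{i\in S}1/(1-\beta_i)}{1+\sum_{i\in S}\beta_i/(1-\beta_i)},
\]
where $S$ ranges over the nonempty sets of users with $\beta_i<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) We have $p^\top Zp\le\max_{i:p_i>0}(Zp)_i$, so $D\le\bar D$. Given $p$, choose a witness, set its coordinate to zero, and repeat. Number the support in the order of removal. Then
\begin{equation}\label{eq:peel}
\sum_{k\ge i}Z_{ik}p_k\ge\frac1D\sum_{k\ge i}p_k
\end{equation}
for each $i$ in the support. Thus $p^\top Zp\ge D^{-1}\sum_{i\le k}p_ip_k\ge1/(2D)$. If $Z$ is symmetric, the first-order conditions at a minimizer of $p^\top Zp$ give $(Zp)_i=1/\bar D$ on its support, so $D\ge\bar D$.

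2) The Motzkin--Straus theorem \cite{MS} states that $\bar D$ is the independence number. Apply 1).

3) If $D=1$, apply \eqref{eq:peel} to a vector of full support and use $Z_{ik}\le1$. Conversely, given the numbering, the first user in the support of any $p$ has $(Zp)_i=1$.

4) $D$ is the largest coordinate sum of a vector $z\ge0$ with $(Zz)_i\le1$ on its support. Suppose that $D>1$, and let $S$ be the support of an optimal $z$. Each $i\in S$ has $\beta_i<1$, since otherwise $(Zz)_i\ge D$. Its constraint reads $z_i\le(1-\beta_iD)/(1-\beta_i)$, and summing gives $D\le D_S$.

Conversely, for any admissible $S$, the numbers $(1-\beta_iD_S)/(1-\beta_i)$, $i\in S$, sum to $D_S$. Take their positive parts and scale them down to have sum $D_S$. The resulting vector satisfies the constraints, so $D\ge D_S$.
\end{proof}

If all $\beta_i$ equal $\beta\in(0,1]$, then $D=I/(1+(I-1)\beta)$. As $I\to\infty$ this tends to the bound $1/\beta$ of \cite{CK} for infinitesimal users.

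\subsection{Three examples on two links}

We use smoothed versions of the elbow delays of \cite{AM}. For small $\delta>0$, let $\varphi(w)=w$ for $w\ge\delta^2$ and $\varphi(w)=\delta^2e^{w/\delta^2-1}$ otherwise. For a fixed slope $\sigma>0$ and $\delta\le\sigma$, put
\begin{align*}
E^+_\sigma(x)&=\varphi\big(\sigma(x-1+\delta)\big),\\
E^0_\sigma(x)&=\varphi\big(\delta^2+\sigma(x-1)\big).
\end{align*}
Both are of type B and have derivative $\sigma$ at $x=1$. Moreover
\begin{equation}\label{eq:elbow}
\begin{aligned}
E^+_\sigma(1)&=\sigma\delta,& E^+_\sigma(1-\delta)&\le\delta^2,\\
E^0_\sigma(1)&=\delta^2,& E^0_\sigma(1+\delta)&=\sigma\delta+\delta^2 .
\end{aligned}
\end{equation}

\begin{example}[ratio $D$]\label{ex:D}
Take as demands a maximizer $p$ in \eqref{eq:D}. Let $T_1=E^+_1$ and $T_2(x)=1/D+2\delta+x$. Sending everything on link 1 is an equilibrium, because each user with positive demand has $K^i_1\le\delta+1/D<T_2(0)$. Its cost is $\delta$. Moving $\delta$ units to link 2 gives cost $\delta/D+O(\delta^2)$.
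\end{example}

\begin{example}[ratio $b$]\label{ex:b}
Suppose that $Z_{ik}=b>1$. User $i$ sends its demand $\delta$ on a link with $T_1(x)=b-2\delta+x$. User $k$ sends its demand $1$ on a link with $T_2=E^0_1$. The other demands are zero. For small $\delta$,
\[
K^i_1=b<b+\delta^2=K^i_2,\quad K^k_2=1+\delta^2<b-\delta\le K^k_1 .
\]
So this is an equilibrium, of cost $b\delta+O(\delta^2)$. Sending everything on link 2 costs $\delta+O(\delta^2)$.
\end{example}

\begin{example}[teams]\label{ex:team}
Let real numbers $b,D\ge1$ be given. Choose an integer $n\ge\max(2,D)$ and $\beta\in[0,1]$ with $(1+(n-1)\beta)/n=1/D$. Form two or more \emph{teams} of $n$ users. Put $Z_{ik}=\beta$ for distinct members of one team, and $Z_{ik}=b$ for members of different teams.

This symmetric matrix has largest entry $b$ and effective number $D$. Indeed, the uniform vector on one team has $(Zp)_i=1/D$ on its support. For any $p$, take a team that meets the support; its member with the largest $p_i$ has $(Zp)_i\ge1/D$.

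Give each user demand $1/n$. Suppose that a link with delay $E^+_\sigma$ or $E^0_\sigma$ carries the whole demand of one team and nothing else. Up to $O(\delta)$,
\begin{equation}\label{eq:team}
K^i_l=\begin{cases}\sigma/D&\text{if $i$ belongs to that team,}\\ b\sigma&\text{otherwise.}\end{cases}
\end{equation}
Now let $1<t<bD$, and place two teams on two parallel links with delays $E^+_t$ and $E^0_1$. By \eqref{eq:team} this is an equilibrium for small $\delta$. It costs at least $t\delta$, while moving $\delta$ units to the second link gives cost $\delta+O(\delta^2)$. So this matrix has price of anarchy at least $bD$.
\end{example}

\begin{remark}\label{rem:plant}
An example can be placed inside a larger network. A link with delay $T$ is replaced by a path of $q$ links with delay $T/q$ each. Links that only connect the pieces get delay $\delta^2(1+x)$, which changes costs and route lengths by $O(\delta^2)$. All other links get delay $C+x$, with $C$ so large that no shortest route uses them.

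A network with at least two routes contains two internally disjoint paths with common ends, which we call a \emph{diamond}. The links that connect a diamond to $s$ and $d$ are shared by its two branches and do not affect the comparison between them. So Examples \ref{ex:D} and \ref{ex:b} give, for every such network,
\begin{equation}\label{eq:lower}
\PoA(G,Z)\ge\max(b,D).
\end{equation}
\end{remark}

\begin{remark}
Zero demands are only a convenience. Wherever our lower bounds use them, the remaining users strictly prefer their routes. Freeze those users, give the idle ones a small demand, and let the latter play an equilibrium among themselves, which exists by Rosen's theorem for convex games \cite{Rosen}. The result is an equilibrium of the whole game with almost the same costs.
\end{remark}

\section{Efficiency of equilibrium in parallel links}\label{sec:par}

All our upper bounds use the following lemma. It adapts the link-by-link argument of \cite{Rough} to a setting with different lengths on the links that lose flow and on those that gain it. We state it for series-parallel networks for later use.

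\begin{lemma}\label{lem:comp}
Let $\f$ be a profile of finite cost on a series-parallel network, and let $\rho\ge1$. Suppose that there are numbers $A_l$ such that
\begin{enumerate}
\item[(a)] $A(P)\le M(Q)$ whenever $P$ and $Q$ are routes of one parallel component and $P$ is loaded;
\item[(b)] $f_lT_l(f_l)\le\rho\,[\,yT_l(y)+(f_l-y)A_l\,]$ for all $l$ and all $y\in[0,f_l]$.
\end{enumerate}
Then $J(\f)\le\rho J^*$. In particular, $J(\f)\le\rho J^*$ if $M(P)\le\rho M(Q)$ for all the pairs in (a).
\end{lemma}

\begin{proof}
Let $y_l$ be the optimal link flows, and put $g_l=f_l-y_l$. This is a signed flow of value zero. If $g\neq0$, take a minimal component on which $g$ has value zero without vanishing identically. By minimality it is a parallel component, with one part of positive value and one of negative value. Lemma \ref{lem:sign} gives routes $P$ and $Q$ of this component with $g>0$ on $P$ and $g<0$ on $Q$. Subtract from $g$ the largest multiple of $\mathbf 1_P-\mathbf 1_Q$ that reverses no sign, and repeat. The support shrinks at every step, so the process ends.

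Each path $P$ obtained is loaded, since $f_l>y_l\ge0$ on it. Summing (a) over the decomposition gives
\[
\sum_{f_l>y_l}A_l(f_l-y_l)\le\sum_{y_l>f_l}M_l(y_l-f_l).
\]
By convexity of $xT_l(x)$,
\begin{equation}\label{eq:conv}
yT_l(y)\ge f_lT_l(f_l)+M_l(y-f_l)\qquad(y\ge0).
\end{equation}
Applying \eqref{eq:conv} on the links with $y_l\ge f_l$, we get
\[
J^*\ge\sum_{y_l<f_l}\!\big[y_lT_l(y_l)+(f_l-y_l)A_l\big]+\sum_{y_l\ge f_l}\!f_lT_l(f_l).
\]
By (b), the right side is at least $J(\f)/\rho$. For the last assertion take $A_l=M_l/\rho$, for which (b) follows from \eqref{eq:conv}.
\end{proof}

\subsection{Users who put nobody above themselves}

Following \cite{Rough}, call a class $\mathcal T$ of type-B delays \emph{diverse} if $T(0)$ takes every positive value as $T$ ranges over $\mathcal T$. Define
\[
R_{\mathcal T}(D)=\sup\frac{xT(x)}{yT(y)+(x-y)\big(T(x)+xT'(x)/D\big)},
\]
where $T\in\mathcal T$, $x>0$, $T(x)<\infty$ and $0\le y\le x$.

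\begin{thm}\label{thm:par}
Let $Z$ have $b=1$, and let $\mathcal T$ be diverse. The supremum of $J(\f)/J^*$ over all parallel links networks with delays in $\mathcal T$, all demands and all equilibria is $R_{\mathcal T}(D)$.
\end{thm}

So the matrix enters only through $D$. When $D$ is an integer, the population has the same worst case as $D$ selfish users in every diverse class.

\begin{proof}
Let $l$ be a loaded link, $i$ a witness of $\f_l$, and $m$ any link. User $i$ uses $l$, so \eqref{eq:low} and \eqref{eq:up} give
\[
L_l\le K^i_l\le K^i_m\le M_m .
\]
Lemma \ref{lem:comp} with $A=L$ and $\rho=R_{\mathcal T}(D)$ gives the upper bound.

For the lower bound, fix $T$, $x$, $y$ and $\varepsilon>0$. Take demands $xp$, where $p$ is a maximizer in \eqref{eq:D}. Use one link with delay $T$, and $N$ links with a delay $T_0\in\mathcal T$ such that
\[
T_0(0)=T(x)+xT'(x)/D+\varepsilon .
\]
Sending everything on the first link is an equilibrium of cost $xT(x)$. Leaving $y$ there and spreading the rest evenly costs $yT(y)+(x-y)T_0((x-y)/N)$. Let $N\to\infty$ and then $\varepsilon\to0$.
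\end{proof}

\begin{corollary}\label{cor:values}
For $b=1$, the supremum in Theorem \ref{thm:par} equals
\begin{enumerate}
\item $D$ for all type-B delays, and two links suffice;
\item $4D^2/((D+1)(3D-1))$ for the delays $ax+g$ with $a,g>0$;
\item $D/(2\sqrt D-1)$ for the M/M/1 delays $1/(C-x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $v=1/D$.

1) Since $T+vxT'\ge v(T+xT')$, inequality \eqref{eq:conv} gives $R_{\mathcal T}(D)\le D$. Example \ref{ex:D} gives equality.

2) The denominator of $R_{\mathcal T}$ is $gx+a[y^2+(1+v)x(x-y)]$. Its minimum, at $y=(1+v)x/2$, is
\[
gx+ax^2(1+v)(3-v)/4 .
\]
The numerator is $gx+ax^2$. The supremum is approached as $g\to0$ and equals $4/((1+v)(3-v))$.

3) The ratio is unchanged when $x$, $y$ and $C$ are scaled together, so take $C=1+x$. The numerator is $x$. With $w=C-y\in[1,1+x]$, the denominator is
\[
(1+x)/w-1+(w-1)(1+vx).
\]
Its minimum, at $w^2=(1+x)/(1+vx)$, is
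\[
2\sqrt{(1+x)(1+vx)}-2-vx\ \ge\ (2\sqrt v-v)\,x ,
\]
by the Cauchy--Schwarz inequality. The ratio of the two sides tends to $1$ as $x\to\infty$.
\end{proof}

By Proposition \ref{prop:D}, computing the price of anarchy of a given matrix on two links is therefore NP-hard.

\subsection{Altruistic users}

\begin{thm}\label{thm:alt}
Let $G$ consist of at least two parallel links. For every cooperation matrix,
\[
\max(b,D)\le\PoA(G,Z)\le bD .
\]
If $Z_{ik}=\beta_i$ for all $k\ne i$, then $\PoA(G,Z)=\max(b,D)$. For all $b,D\ge1$, some symmetric matrix with these parameters has $\PoA(G,Z)=bD$.
\end{thm}

\begin{proof}
The lower bound is \eqref{eq:lower}. Let $l$ be a loaded link with witness $i$, and let $m$ be any link. Then
\[
M_l/D\le K^i_l\le K^i_m\le bM_m ,
\]
and Lemma \ref{lem:comp} gives the upper bound. Example \ref{ex:team} attains it.

Now let $Z_{ik}=\beta_i$ for $k\ne i$. If $l$ carries flow of a user $j$ with $\beta_j\ge1$, then $M_l\le K^j_l\le K^j_m\le bM_m$. Otherwise the witness has $\beta_i<1$, so $K^i_m\le M_m$ and $M_l\le DM_m$. In both cases $M_l\le\max(b,D)M_m$, and Lemma \ref{lem:comp} applies.
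\end{proof}

With Proposition \ref{prop:D}, this identifies the matrices for which every equilibrium on parallel links is optimal. They are those with $b=1$ whose users can be ranked so that each counts the costs of all lower-ranked users as its own. No cooperation in the other direction is needed.

The theorem also gives the exact worst case in the two settings examined numerically in \cite{AAE}. There are two users, and a cooperating user puts weight $\alpha$ on the other one. The price of anarchy is as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|cc}
&0\le\alpha\le\frac12&\frac12\le\alpha<1\\\hline
\text{both cooperate}&2(1-\alpha)&\frac{\alpha}{1-\alpha}\\
\text{one is selfish}&\frac{2-3\alpha}{1-\alpha}&\frac{\alpha}{1-\alpha}
\end{array}
\]
In both settings, the worst case exceeds that of selfish users exactly when $\alpha>2/3$.

\subsection{Braess like paradox}

\begin{corollary}
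Let $b=1$. In a parallel links network with fixed demands, adding parallel links or lowering delays pointwise multiplies the total equilibrium cost by at most $D$. For each such $Z$, lowering one delay in a network of two links can give a factor arbitrarily close to $D$.
\end{corollary}

\begin{proof}
These changes do not increase $J^*$, so the bound follows from Corollary \ref{cor:values}.

For sharpness, let the new network be that of Example \ref{ex:D}, which has an equilibrium of cost $\delta$. In the old network, let link 1 have delay
\[
E^+_1(x)+\delta^{-4}\max(0,x-1+\delta)^2 .
\]
Take any equilibrium of the old network; one exists by \cite{Rosen}. Put $e=\max(0,f_1-1+\delta)$. If $e>0$, then $2\delta^{-4}ef_1\le M_1\le DM_2\le4D$. Hence $e=O(\delta^4)$, and link 1 has delay $O(\delta^2)$.

If $f_2\ge\delta+\delta^{3/2}$, then for small $\delta$
\[
M_1\le(1+\delta^2)e^{-1/\sqrt\delta}<T_2(0),
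\]
and nobody would use link 2. So $f_2<\delta+\delta^{3/2}$, and the old cost is at most $\delta/D+o(\delta)$.
\end{proof}

\section{Efficiency of equilibrium in general topology}\label{sec:gen}

Different links of one route may have different witnesses, so the argument of Section \ref{sec:par} does not extend as it stands. We first find the networks in which a single user can still serve for a whole route.

\subsection{Networks on which the value is $D$}

A network is \emph{extension-parallel} if it is a single link, a parallel composition of extension-parallel networks, or an extension-parallel network in series with a single link. These are the networks with linearly independent routes \cite{Mil}. As in \cite{AMMO}, a series composition of one or more of them is called an \emph{SLI network}.

\begin{thm}\label{thm:sli}
Let $G$ have at least two routes. Then $\PoA(G,Z)=D(Z)$ for every cooperation matrix with $b=1$ if and only if $G$ is an SLI network.

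On an SLI network, moreover, $\PoA(G,Z)\le bD$ for every $Z$. If $b=1$ and the delays lie in $\mathcal T$, every equilibrium satisfies $J(\f)\le R_{\mathcal T}(D)J^*$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Fix an equilibrium, and use the construction of $G$ given by the definition of an SLI network. For a component $H$ that carries flow, let $\Lambda(H)$ be the greatest $L$-length of a loaded route of $H$. We claim that if $H$ is extension-parallel, then some user $i$ satisfies
\begin{equation}\label{eq:claim}
r^i(H)>0\quad\text{and}\quad\lambda^i(H)\ge\Lambda(H).
\end{equation}

For a single link this is \eqref{eq:low}. For a parallel composition, take the part $F$ that contains a longest loaded route, and the user $i$ given by induction for $F$. By \eqref{eq:par},
\[
\lambda^i(H)=\lambda^i(F)\ge\Lambda(F)=\Lambda(H).
\]

Finally, let $H$ consist of $F$ in series with a link $e$, and let $i$ be given by induction for $F$. Put
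\[
g_l=f_l/D-(Z\f_l)_i ,
\]
so that $L_l-K^i_l=g_lT_l'(f_l)$. The vector $g$ is a linear combination of the users' flows. It is therefore a signed flow, and its value through $F$ is $g_e$.

Suppose that $g_e>0$. Lemma \ref{lem:sign} gives a route $P$ of $F$ on which $g_l>0$. On this route $f_l>0$, and hence $T_l'(f_l)>0$. Then
\[
\lambda^i(F)\le K^i(P)<L(P)\le\Lambda(F),
\]
contrary to the choice of $i$. So $g_e\le0$, which gives $K^i_e\ge L_e$. Adding this to \eqref{eq:claim} for $F$ proves \eqref{eq:claim} for $H$.

Every parallel component $H$ of $G$ is extension-parallel. For a loaded route $P$ and any route $Q$ of $H$, \eqref{eq:claim} and \eqref{eq:up} give
\[
M(P)/D\le L(P)\le\lambda^i(H)\le bM(Q).
\]
Both upper bounds now follow from Lemma \ref{lem:comp}. For $b=1$, equality with $D$ follows from \eqref{eq:lower}.

\emph{Necessity when $G$ is not series-parallel.} An acyclic network that is not series-parallel contains a subdivision of the Wheatstone network, whose links are $ou$, $ow$, $uw$, $uz$ and $wz$ \cite{Duffin,VTL}; see also \cite[Sec.~4.1]{CGS}. By acyclicity, paths from $s$ to $o$ and from $z$ to $d$ meet the subdivision only at $o$ and $z$. By Remark \ref{rem:plant} it suffices to treat the Wheatstone network itself.

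Take two users with $Z_{12}=1$ and $Z_{21}=0$. Then $D=1$ and $K^1=M$. User 1 sends one unit on each of the routes $ouz$ and $owz$. User 2 sends one unit on $ouwz$. The delays and marginal costs are
\[
\begin{array}{c|cccc}
l&T_l(x)&f_l&K^1_l&K^2_l\\\hline
ou,\ wz&1+2x&2&9&7\\
ow,\ uz&9+x&1&11&10\\
uw&1+x&1&3&3
\end{array}
\]
For user 2 all three routes have length $17$. For user 1 its own routes have length $20$, and $ouwz$ has length $21$. So the profile is an equilibrium. Since $M=K^1$, moving a little flow from $ouwz$ to $ouz$ lowers $J$. Hence $\PoA(G,Z)>1=D$.

\emph{Necessity when $G$ is series-parallel but not SLI.} Write $G$ as a series composition of single links and parallel compositions. One of the parallel compositions is not extension-parallel, so one of its parts $F$ is not. Let $Q$ be a route of another of its parts.

Construct $F$ with two parts in each composition, and take a minimal component that is not extension-parallel. It must be a series composition of two extension-parallel networks. Neither of them is a path, since a path can be attached one link at a time. So each contains a diamond. Thus $F$ contains two diamonds in series, joined to each other and to the terminals of $F$ by paths that may be empty.

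Take two teams as in Example \ref{ex:team}, with $b=1$ and $D=n=2$. In diamond $j\in\{1,2\}$, team $j$ uses a branch with delay $E^+_{3/2}$, and the other team uses a branch with delay $E^0_1$. Give $Q$ total delay $4/3+x$, and treat all other links as in Remark \ref{rem:plant}.

We apply \eqref{eq:team}, omitting terms $O(\delta)$. In diamond $j$, a member of team $j$ sees length $3/4$ on its own branch and $1$ on the other. A member of the other team sees $1/2$ on its own branch and $3/2$ on the other. Each user's path through $F$ has length $5/4$, less than the length $4/3$ of $Q$. So the profile is an equilibrium for small $\delta$, and it costs at least $3\delta$.

Now move $\delta$ units of total flow to $Q$ from the route of $F$ through both branches $E^+_{3/2}$. By \eqref{eq:elbow} the cost becomes $4\delta/3+O(\delta^2)$. Hence $\PoA(G,Z)\ge9/4>D$.
\end{proof}

\subsection{Series-parallel networks}

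A path has \emph{depth} $0$. A network has depth at most $h$ if it is a series composition of parallel compositions of networks of depth at most $h-1$, where a composition may have a single part. Parallel links have depth $1$.

\begin{thm}\label{thm:sp}
Let $h\ge1$.
\begin{enumerate}
\item If $G$ is series-parallel of depth at most $h$, then for every $Z$
\[
\PoA(G,Z)\le\min\{(b\bar D)^h,\ bI\}.
\]
\item For all real $b,D\ge1$, the supremum of $\PoA(G,Z)$ over networks of depth at most $h$, and over symmetric matrices of any size with parameters $b$ and $D$, equals $(bD)^h$.
\end{enumerate}
\end{thm}

The bound $bI$ extends the one for selfish users in \cite{Harks,BFH}.

\begin{proof}
1) Fix an equilibrium. Let $\mu(H)$ be the least $M$-length of a route of the component $H$. By \eqref{eq:up}, $\lambda^i(H)\le b\mu(H)$ for every $i$. For a component $F$ that carries flow,
\begin{align*}
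\sum_ir^i(F)\lambda^i(F)&=\sum_{l\in F}\big[f_lT_l(f_l)+\f_l^\top Z\f_l\,T_l'(f_l)\big]\\
&\ge\frac1{\bar D}\sum_{l\in F}f_lM_l\ \ge\ \frac{\mu(F)}{\bar D}\sum_ir^i(F).
\end{align*}
So some user with $r^i(F)>0$ has $\lambda^i(F)\ge\mu(F)/\bar D$. If $F$ is a part of a parallel component $H$, then \eqref{eq:par} yields
\[
\mu(F)\le b\bar D\,\mu(H).
\]
Route lengths and $\mu$ both add under series composition. By induction on $j$, every loaded route $P$ of a component $H$ of depth at most $j$ thus satisfies $M(P)\le(b\bar D)^j\mu(H)$. Lemma \ref{lem:comp} gives the first bound.

For the second bound, every loaded route $P$ of a component $H$ satisfies
\[
M(P)\le\sum_{i:\,r^i(H)>0}\lambda^i(H).
\]
For a link, this follows from $K^i_l\ge T_l(f_l)+f^i_lT'_l(f_l)$. It is preserved under series composition by addition, and under parallel composition by \eqref{eq:par}. Hence $M(P)\le bI\mu(H)$, and Lemma \ref{lem:comp} applies again.

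2) The upper bound follows from 1), since $\bar D=D$ for symmetric matrices. For the lower bound we may assume $bD>1$. Fix $1<t<bD$. Choose $N\ge2$ so large that $\gamma=(t+N-1)/N$ satisfies $t\gamma^{h-1}<bD$.

We use the teams of Example \ref{ex:team}. For $0\le j\le h$ we build a network $G_j$ of depth at most $j$, with slopes $\sigma_l>0$ and a route for each of $N^j$ teams, such that:
\begin{enumerate}
\item[(i)] the routes of the teams partition the links, and each has $\sigma$-length $\gamma^j$;
\item[(ii)] the least and greatest $\sigma$-lengths of routes of $G_j$ are $1$ and $t^j$;
\item[(iii)] each team's route is its unique shortest route for the lengths \eqref{eq:team}.
\end{enumerate}
The network $G_0$ is one link of slope $1$.

To build $G_{j+1}$, take $N$ disjoint sets $X_1,\dots,X_N$ of $N^j$ teams, and connect $N$ stages in series. Each stage is a parallel composition of $N$ copies of $G_j$, and the teams of $X_a$ follow their routes in the $a$th copy. In stage $q$, multiply the slopes of the $q$th copy by $t/N$ and those of the other copies by $1/N$.

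Each team meets the factor $t/N$ once and the factor $1/N$ in the other $N-1$ stages. This proves (i). The route lengths in one stage range from $1/N$ to $t^{j+1}/N$, which proves (ii). For (iii), consider a team in one stage. By induction its route is the unique shortest one within its own copy, and its length is at most $t\gamma^j/(ND)$. Any route through another copy has length at least $b/N$, which is larger by the choice of $N$.

In $G_h$, take routes $P$ and $Q$ of $\sigma$-lengths $t^h$ and $1$. They use different copies in every stage, so they share no link. Give the links of $P$ the delays $E^+_{\sigma_l}$, and all other links the delays $E^0_{\sigma_l}$. By (i) and (iii), the routes of the teams form an equilibrium for small $\delta$. Its cost is at least $t^h\delta$. Moving $\delta$ units of total flow from $P$ to $Q$ gives cost $\delta+O(\delta^2)$, by \eqref{eq:elbow}. Hence $\PoA(G_h,Z)\ge t^h$. Let $t\uparrow bD$.
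\end{proof}

\subsection{Paradox in cooperation}

In the paradox of \cite{AAE}, a user gains by caring more about the others. Our results reveal a collective paradox in the opposite direction, and identify the series-parallel networks on which it occurs.

\begin{corollary}
Consider only matrices with $b=1$, ordered entrywise.
\begin{enumerate}
\item For a series-parallel network $G$, the function $\PoA(G,\cdot)$ is nonincreasing for every number of users if and only if $G$ is an SLI network.
\item For every $h\ge1$ and $\varepsilon>0$, there are a network of depth at most $h$ and symmetric $0$--$1$ matrices $Z\le Z'$ with
\[
\PoA(G,Z)=2,\qquad\PoA(G,Z')>2^h-\varepsilon .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
On an SLI network the price of anarchy is $D(Z)$, or $1$ if there is only one route. Both are nonincreasing.

Let $Z'$ be a team matrix with $b=1$ and $D=n=2$. Each user then gives full weight to everybody except its teammate. Let the first members of the teams form one coalition and the second members another. Define $Z_{ik}=1$ within a coalition and $Z_{ik}=0$ otherwise. Then $Z\le Z'$ and $D(Z)=2$.

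Under $Z$, all members of a coalition have the marginal costs of one selfish user who controls their combined flow. Merging them turns any equilibrium into an equilibrium of two selfish users. By the bound $bI$ and \eqref{eq:lower}, $\PoA(G,Z)=2$ on every series-parallel network with at least two routes.

The proof of Theorem \ref{thm:sli} gives $\PoA(G,Z')\ge9/4$, with two teams, on every series-parallel network that is not SLI. This proves 1). The construction in Theorem \ref{thm:sp} proves 2).
\end{proof}

\section{Concluding Remarks}\label{sec:end}

When the users share their terminals and none puts another above itself, a cooperation matrix affects the worst equilibrium on parallel links only through its maximum diversity. Among acyclic networks with at least two routes, the value $D$ persists for all such matrices exactly on the SLI networks. On general series-parallel networks each level of nesting can cost another factor $D$, and additional cooperation can raise the price of anarchy.

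Two cases are not settled here. When $b>1$, $D>1$ and some user discriminates among the others, we have only placed the value on parallel links between $\max(b,D)$ and $bD$. Both ends occur, so these two parameters do not determine it. For matrices that are not symmetric, Theorem \ref{thm:sp} gives the bound $(2bD)^h$, and we do not know the best constant in place of $2$.

\end{document}
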